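# The Best Convex Group Subproblem Bound for Risk-averse Mixed-integer Multi-stage Stochastic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group subproblem bound splits the scenarios of a finite tree into groups, solves one problem per group, and combines the optimal values. For a dynamic mean-CVaR objective, such bounds have been built from convolutions of risk measures. We show that they can fail when the groups cut across subtrees, and we determine which parameters make them valid for all trees and partitions. For every partition, we then identify the best valid bound whose group objectives and combining rule are convex and nondecreasing. It is the value of a concave maximization problem, and its subproblems need no additional integer variables. For nonnegative costs, it is at least $1/(2m)$ times the optimal value of the problem in which each group chooses its own policy. Here $m$ is the largest number of nodes at which one group branches off from the others. Convolution bounds have no such guarantee, even for $m=1$. For nested $\phi$-divergence risk measures and nonnegative costs, we prove the factor $1/(3m)$. Both factors are independent of the horizon and the risk parameters, and both are best possible with this property.

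**Keywords:** Stochastic programming; Mixed-integer multi-stage stochastic programming; Dynamic measures of risk; CVaR; $\phi$-divergence; Bounding.

## 1 Introduction

Multi-stage stochastic problems with integer decisions and a risk-averse objective can rarely be solved to optimality, so lower bounds are needed to judge a feasible policy. Scenario grouping supplies such bounds without assuming convexity or stagewise independence. With an expected cost objective, one averages the optimal values of the groups. With a dynamic risk measure, one must decide what each group should minimize and how the results should be combined.

Group subproblems originate in the pair subproblems of Birge [1982]. They are developed for risk-neutral mixed-integer problems by Sandıkçı et al. [2013] and Maggioni et al. [2016], and for functionals that are concave in the distribution by Maggioni and Pflug [2016]. Mahmutoğulları et al. [2018] treat dynamic mean-CVaR. Their Theorem 1 replaces the first-stage risk measure by a convolution of two mean-CVaR measures, one inside the groups and one across them. Bayraksan et al. [2024] give sufficient conditions of this kind for $\phi$-divergence and Wasserstein ambiguity sets, together with a multi-level scheme. Maggioni and Spinelli [2026] survey the area.

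A related line of work decomposes the risk measure itself. Collado et al. [2012] use distributions from the dual set to decompose convex problems. Iancu et al. [2015] compare static and nested measures through their dual sets. Pflug and Pichler [2016] decompose CVaR by making the risk level random, and Hau et al. [2023] show that this decomposition is no longer exact when decisions are optimized. To our knowledge, neither line identifies the best group bound for a given partition of a multi-stage tree, or quantifies its loss.

In this study, we answer both questions for *convex schemes*, in which the group objectives and the combining rule are convex and nondecreasing. For disjoint groups, this class contains the bounds of Mahmutoğulları et al. [2018] and Bayraksan et al. [2024].

We first observe that the mean-CVaR convolution theorem, as stated in the preprint of Mahmutoğulları et al. [2018], fails for some partitions. Proposition 1 gives the necessary and sufficient condition for validity on all trees and partitions. Theorem 1 then gives, for any partition, a bound that is at least as large as that of every valid convex scheme.

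We measure its quality against the value $z^{\mathcal S}$ obtained when each group may choose its own policy. For nonnegative costs, Theorem 2 shows that the bound is at least $z^{\mathcal S}/(2m)$. The number $m$ is at most the largest group size, and it equals one when each group is a union of sibling subtrees. Theorem 3 gives $z^{\mathcal S}/(3m)$ for all nested $\phi$-divergence measures. Both constants are sharp when the horizon and the stage-dependent risk parameters are unrestricted.

We use three classical techniques: resource-directive decomposition [Geoffrion, 1970], Lagrangian relaxation of copied variables [Carøe and Schultz, 1999], and rounding by Markov's inequality [Lin and Vitter, 1992].

Section 2 defines the problem and the schemes. Section 3 contains the results, and Section 4 concludes.

## 2 Risk-averse Mixed-integer Multi-stage Stochastic Problems and Scenario Groups

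### 2.1 Scenario Tree and Dynamic Mean-CVaR

Consider a finite tree with stages $1,\dots,T$ and root $o$. A node $v$ has children $C(v)$ with conditional probabilities $p_{vu}>0$. The leaves form the scenario set $\Omega$ and have probabilities $p_\omega$. For $q\in\mathbb R^\Omega$, we write $q(S)$ for the sum of $q$ over $S\subseteq\Omega$, and $q(v)$ for its sum over the scenarios through $v$. We put $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. In examples, short branches are extended to stage $T$ without further branching.

At stage $t$ the risk measure is $(1-\epsilon_t)\mathbb E+\epsilon_t\mathrm{CVaR}_{\alpha_t}$, with $\epsilon_t\in[0,1]$ and $\alpha_t\in[0,1)$. Let
$$l_t=1-\epsilon_t,\qquad h_t=l_t+\frac{\epsilon_t}{1-\alpha_t},$$
and write $\epsilon_v,l_v,h_v$ for these numbers at a node $v$. The one-step measure at $v$ has two standard representations [Rockafellar and Uryasev, 2002, Ruszczyński and Shapiro, 2006]:
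$$\rho_v(V)=\max\Big\{\sum_{u\in C(v)}p_{vu}\mu_uV_u:\ l_v\le\mu_u\le h_v,\ \sum_{u}p_{vu}\mu_u=1\Big\},\tag{1}$$
$$\rho_v(V)=\min_{\eta\in\mathbb R}\Big\{\epsilon_v\eta+\sum_{u\in C(v)}p_{vu}\,g_v(V_u,\eta)\Big\},\qquad g_v(z,\eta)=l_vz+(h_v-l_v)(z-\eta)_+.\tag{2}$$
We call $\mu$ a density and $\eta$ a threshold.

For a vector $y\in\mathbb R^\Omega$ of total scenario costs, set $V_\omega(y)=y_\omega$ and $V_v(y)=\rho_v((V_u(y))_{u\in C(v)})$. The dynamic risk is $\varrho(y)=V_o(y)$. Multiplying densities along paths gives $\varrho(y)=\max_{q\in\mathcal Q}q\cdot y$, where
$$\mathcal Q=\{q\ge0:\ q(o)=1,\ \ l_vp_{vu}q(v)\le q(u)\le h_vp_{vu}q(v)\ \text{ for all }v\text{ and }u\in C(v)\}.\tag{3}$$

A policy assigns a mixed-integer decision $x_v$ to each node, with $x_o\in\mathcal X_o$ and $x_u\in\mathcal X_u(x_v)$ for $u\in C(v)$. Its cost $F_\omega(x)$ is the sum of the node costs $f_v(x_v)$ along scenario $\omega$. The problem is
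$$\textbf{(P)}\qquad z^*=\inf_x\ \varrho(F(x)).$$
We assume only that **(P)** is feasible and that the node costs are bounded below.

### 2.2 Group Subproblems and Convex Schemes

Let $\mathcal S=\{S_j\}_{j=1}^J$ be a partition of $\Omega$, and let $y^j$ denote the restriction of $y$ to $S_j$. Let $Y_j\subseteq\mathbb R^{S_j}$ be the set of cost vectors of the feasible policies on the subtree spanned by $S_j$. Define
$$z^{\mathcal S}=\inf\{\varrho(y):\ y^j\in Y_j\text{ for all }j\}\le z^*.$$

No method that uses only the sets $Y_j$ can certify more than $z^{\mathcal S}$. Indeed, the same sets arise from the problem whose first-stage decision selects one vector from each $Y_j$, with the costs charged at the leaves. That problem has $z^*=z^{\mathcal S}$, and it needs only binary variables if the sets are finite. When an example specifies only the sets $Y_j$, this is the problem we mean.

A *convex scheme* consists of convex nondecreasing functions $\psi_j:\mathbb R^{S_j}\to\mathbb R$ and $\Phi:\mathbb R^J\to\mathbb R$. The $j$th group subproblem is $z^j=\inf_{Y_j}\psi_j$, and the *value* of the scheme is $\Phi(z^1,\dots,z^J)$. The scheme is *valid* if
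$$\Phi(\psi_1(y^1),\dots,\psi_J(y^J))\le\varrho(y)\quad\text{for all }y\in\mathbb R^\Omega.\tag{4}$$
Condition (4) holds exactly when the value is a lower bound for every problem on the tree. Necessity follows from problems without decisions, and sufficiency from the monotonicity of $\Phi$.

For a given problem and partition, let $LB^*$ be the supremum of the values of all valid convex schemes. Then $LB^*\le z^{\mathcal S}\le z^*$.

## 3 Bounds

Section 3.1 examines convolution schemes. Section 3.2 determines $LB^*$, and Section 3.3 compares it with $z^{\mathcal S}$. Section 3.4 treats $\phi$-divergences.

### 3.1 Lower Bounds by Convolution

Take intervals $[a_t,b_t]$ for $t=0,\dots,T-1$, each with $0\le a_t<1<b_t$ or $a_t=b_t=1$. In the corresponding *convolution scheme*, $\Phi$ is the measure (1) for the probabilities $p(S_j)$, with densities in $[a_0,b_0]$. The function $\psi_j$ is dynamic mean-CVaR on the subtree of $S_j$, for the adjusted probabilities $p_\omega/p(S_j)$, with densities in $[a_t,b_t]$ at stage $t$.

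Theorem 1 of Mahmutoğulları et al. [2018] keeps the original measures at stages $t\ge2$ and requires
$$l_1\le a_0a_1,\qquad b_0b_1\le h_1.\tag{5}$$
Its proof uses the original recourse function inside each group. This is correct when every group is a union of second-stage subtrees. Other partitions change the later conditional probabilities, and the conclusion can then fail.

**Example 1:** Let $T=3$, with $\mathrm{CVaR}_{1/2}$ at both stages. The root has two equally likely children, and child $i$ has four equally likely leaves $\omega_{i1},\dots,\omega_{i4}$. There are no decisions. The cost is one at $\omega_{11}$ and $\omega_{23}$ and zero elsewhere, so $z^*=1/2$.

Let $S_1=\{\omega_{ik}:k\le2\}$ and $S_2=\Omega\setminus S_1$. Each group spans a binary tree with equal probabilities, on which the dynamic risk is the maximum. Hence $z^1=z^2=1$. The choice $\Phi=\mathbb E$ satisfies (5), but its value is $1>z^*$.

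Put $\underline\pi_t=a_0a_1\cdots a_t$ and $\overline\pi_t=b_0b_1\cdots b_t$.

**Proposition 1:** A convolution scheme is valid for all $T$-stage trees and all partitions if and only if (5) holds and
$$l_t\,\overline\pi_{t-1}\le\underline\pi_t,\qquad \overline\pi_t\le h_t\,\underline\pi_{t-1},\qquad t=2,\dots,T-1.\tag{6}$$

**Proof:** The left side of (4) is the maximum of $q\cdot y$ over the distributions $q$ obtained by multiplying $p$ by an outer density and by the stagewise densities of the groups. The scheme is valid exactly when all these distributions lie in $\mathcal Q$.

For such a $q$ and a node $u$ at stage $t+1$, summing over the groups gives $\underline\pi_tp(u)\le q(u)\le\overline\pi_tp(u)$. Let $v$ be the parent of $u$. For $t\ge2$, condition (6) yields
$$q(u)\le h_t\underline\pi_{t-1}p_{vu}p(v)\le h_tp_{vu}q(v),$$
and likewise $q(u)\ge l_tp_{vu}q(v)$. For $t=1$, use (5) and $q(o)=1$. This proves sufficiency.

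For necessity, fix $t$, $\sigma\in(0,1)$ and a small $\delta>0$. Take a path $o=v_1,\dots,v_{t+1}$ and three groups, with $p(S_1)=\sigma\delta$ and $p(S_2)=(1-\sigma)\delta$. Given $S_1$, each step of the path is taken with conditional probability $\delta$. The same holds given $S_2$, except that the last step is never taken. The group $S_3$ leaves the path at the root.

For small $\delta$, any values in the permitted intervals on these rare events can be completed to densities of mean one. Choose the upper ends for $S_1$ and the lower ends for $S_2$. Then $q(v_{t+1})=\overline\pi_tp(v_{t+1})$ and, for $t\ge2$,
$$q(v_t)=\big(\sigma\overline\pi_{t-1}+(1-\sigma)\underline\pi_{t-1}\big)p(v_t).$$
Imposing (3) and letting $\sigma\to0$ gives the second inequality in (6). Exchanging the ends gives the first. For $t=1$ we have $q(v_1)=1$ and obtain (5). □

In particular, suppose that $T\ge3$ and the groups keep the original second-stage measure. Then (6) forces $\overline\pi_1\le\underline\pi_1$, so both measures in the convolution must be expectations. General partitions therefore call for different group objectives.

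### 3.2 The Best Lower Bound for the Optimization Problem

We first reduce convex schemes to product subsets of the dual set.

**Proposition 2:** For any coherent risk measure $\varrho$ with dual set $\mathcal Q$,
$$LB^*=\sup\Big\{\sum_{j}\inf_{y\in Y_j}\max_{q\in K_j}q\cdot y:\ K_1\times\dots\times K_J\subseteq\mathcal Q\Big\},$$
where the sets $K_j\subseteq\mathbb R^{S_j}$ are nonempty, compact and convex.

**Proof:** The support functions of such sets, combined by summation, form a valid convex scheme.

Conversely, take a valid scheme with group values $z=(z^j)$. Let $w\ge0$ be a subgradient of $\Phi$ at $z$, and put $\chi_j=w_j(\psi_j-z^j)+\Phi(z)/J$. These functions are convex, and
$$\sum_j\chi_j(y^j)\le\varrho(y)\ \text{ for all }y,\qquad\sum_j\inf_{Y_j}\chi_j=\Phi(z).$$
The recession function $\chi_j^\infty(y)=\lim_{k\to\infty}\chi_j(ky)/k$ is sublinear and satisfies $\chi_j^\infty\ge\chi_j-\chi_j(0)$. Since $\varrho$ is positively homogeneous, $\sum_j\chi_j^\infty(y^j)\le\varrho(y)$.

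Thus each $\chi_j^\infty$ is finite and is the support function of a compact convex set $K_j$, and the product of these sets lies in $\mathcal Q$. Finally, $\sum_j\chi_j(0)\le\varrho(0)=0$, so $\sum_j\inf_{Y_j}\chi_j^\infty\ge\Phi(z)$. □

For mean-CVaR, the relevant products have a finite description. Write (3) as $\{q\ge0:\sum_jA_jq^j\le\beta\}$, with $q(o)=1$ expressed as two inequalities. An *allocation* is a tuple of vectors $r=(r_1,\dots,r_J)$ such that $\sum_jr_j\le\beta$ and every set
$$K_j(r_j)=\{q\in\mathbb R^{S_j}_+:A_jq\le r_j\}$$
is nonempty. These sets are bounded, because one row limits the total mass. By linear programming duality, the corresponding group subproblem is
$$z^j(r_j)=\inf_{y\in Y_j}\max_{q\in K_j(r_j)}q\cdot y=\inf\{r_j\cdot s:\ y\in Y_j,\ s\ge0,\ A_j^\top s\ge y\}.\tag{7}$$

**Theorem 1:** For problem **(P)** with dynamic mean-CVaR and any partition, the following hold.

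(a) Every allocation gives a lower bound $\sum_jz^j(r_j)\le z^*$, and
$$LB^*=\max\Big\{\sum_jz^j(r_j):\ r\text{ is an allocation}\Big\}.\tag{8}$$

(b) Problem (8) maximizes a concave function over a polyhedron. An optimal $s$ in (7) is a supergradient of $z^j$ at $r_j$.

(c) Merging groups does not decrease $LB^*$.

(d) If every set $Y_j+\mathbb R_+^{S_j}$ is convex, then $LB^*=z^{\mathcal S}$.

**Proof:** For an allocation, $\prod_jK_j(r_j)\subseteq\mathcal Q$, so its value is at most $LB^*$.

Conversely, let $\prod_jK_j\subseteq\mathcal Q$, and let $r_j$ be the componentwise maximum of $A_jq$ over $K_j$. In each row, the $J$ maximizers can be chosen independently and together form a point of $\mathcal Q$. Hence $\sum_jr_j\le\beta$. Since $K_j\subseteq K_j(r_j)$, Proposition 2 gives (8) with a supremum. The allocations constructed in this way lie in a fixed bounded set.

The condition $K_j(r_j)\ne\emptyset$ defines a polyhedral cone. By (7), $z^j$ is an infimum of linear functions, so it is concave and upper semicontinuous. This proves attainment in (8) and part (b).

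For (c), give the merged group $S_i\cup S_j$ the set $K_i\times K_j$, and note that its cost vectors lie in $Y_i\times Y_j$. For (d), the minimax theorem gives $z^{\mathcal S}=\max_{q\in\mathcal Q}\sum_j\inf_{y\in Y_j}q^j\cdot y$, and we take $K_j=\{q^j\}$. □

Subproblem (7) has the same integer variables as the usual group subproblem. A row for an edge $(v,u)$ outside the subtree of $S_j$ either vanishes or merely bounds the group's mass at $v$. After these rows are merged, $s$ has at most four coordinates per node of the subtree. A supergradient method for (8) can start from $r_j=A_jq^j$ for any $q\in\mathcal Q$. Each feasible iterate costs one solve per group and gives a valid bound.

If the groups are unions of second-stage subtrees, (8) takes a familiar form. Each $K_j$ has a constant mass $\mu_jp(S_j)$, and a group with $\mu_j>0$ uses the interval $[l_1/\mu_j,h_1/\mu_j]$ at the root. For CVaR, this is the decomposition of Pflug and Pichler [2016], with minimization and maximization exchanged as discussed by Hau et al. [2023].

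### 3.3 Quality of the Lower Bound

Assume from now on that $J\ge2$. A node is *shared* if the scenarios through it meet at least two groups. Otherwise it is *owned* by one group. For a shared node $v$, let $C_0(v)$ be its shared children and $C_j(v)$ its children owned by $S_j$. Define
$$N_j=\{v\text{ shared}:C_j(v)\ne\emptyset\},\qquad m=\max_j|N_j|.$$
We call $m$ the *spread* of the partition. It is at most $\max_j|S_j|$. It equals one when each group is a union of complete subtrees with a common parent, however large they are.

Our tool is a convex relaxation. For $v\in N_j$ and $y\in\mathbb R^{S_j}$, put
$$G_{jv}(y,\eta)=\sum_{u\in C_j(v)}p_{vu}\,g_v(V_u(y),\eta).$$
Let $\xi$ consist of thresholds $\eta_v$ for the shared nodes and numbers $c_{jv}$ for $v\in N_j$. Write $\xi^j=(\eta_v,c_{jv})_{v\in N_j}$. For shared $v$, define recursively
$$W_v(\xi)=\epsilon_v\eta_v+\sum_{j:\,v\in N_j}c_{jv}+\sum_{u\in C_0(v)}p_{vu}\,g_v(W_u(\xi),\eta_v).$$
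These functions are convex, positively homogeneous and nondecreasing in $c$. Applying (2) from the leaves upward gives
$$\varrho(y)=\inf\{W_o(\xi):\ c_{jv}\ge G_{jv}(y^j,\eta_v)\text{ for all }j\text{ and }v\in N_j\}.\tag{9}$$

Let $D_j$ be the set of vectors $\xi^j$ for which some $y\in Y_j$ satisfies $c_{jv}\ge G_{jv}(y,\eta_v)$ for all $v\in N_j$. Call $\xi$ *fractional* if $\xi^j\in\operatorname{conv}D_j$ for every $j$. Equivalently, each group has a finitely supported random pair $(\tilde y,\tilde\eta)$ with
$$\tilde y\in Y_j,\qquad\mathbb E\tilde\eta_v=\eta_v,\qquad\mathbb E\,G_{jv}(\tilde y,\tilde\eta_v)\le c_{jv}\quad(v\in N_j).\tag{10}$$
Let $R$ be the infimum of $W_o$ over the fractional points.

Finally, call the partition *rigid* if any two points of $\mathcal Q$ that differ only on one group $S_j$ have the same mass $\sum_{u\in C_j(v)}q(u)$ for every $v\in N_j$. Partitions of spread one are rigid, since the total mass is one.

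**Proposition 3:** We have $R\le LB^*$, with equality for rigid partitions.

**Proof:** For the inequality, we may assume $R>-\infty$. Give group $j$ a copy of $\xi^j$ in $\operatorname{conv}D_j$, and dualize the equations that identify the copies with $\xi^j$. When all $c_{jv}$ are large, the copies are interior points. Hence Lagrange multipliers $\nu_j$ exist [Rockafellar, 1970, Theorem 28.2], and
$$R=\inf_\xi\Big\{W_o(\xi)-\sum_j\nu_j\cdot\xi^j\Big\}+\sum_j\inf_{\xi^j\in D_j}\nu_j\cdot\xi^j.$$
All terms are finite. The first is therefore zero by homogeneity, and the coefficients of the $c_{jv}$ in $\nu_j$ are nonnegative. Define
$$\psi_j(y)=\inf_\eta\ \nu_j\cdot\big(\eta_v,G_{jv}(y,\eta_v)\big)_{v\in N_j}.\tag{11}$$
This function is convex and nondecreasing. It is less than $+\infty$ everywhere and finite on $Y_j$, so it is finite everywhere. By (9), $\sum_j\psi_j(y^j)\le\varrho(y)$. Thus the $\psi_j$, combined by summation, form a valid scheme of value $R$.

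Now let the partition be rigid, let $\prod_jK_j\subseteq\mathcal Q$, and let $\xi$ be fractional. By rigidity, the masses $q(v)$ of the shared nodes are constant on the product. So are the numbers
$$d_{jv}=\sum_{u\in C_j(v)}\big(q(u)-l_vp_{vu}q(v)\big).$$
By (3), for $u\in C(v)$ and all real $z$ and $\eta$,
$$q(u)z\le q(v)p_{vu}g_v(z,\eta)+\big(q(u)-l_vp_{vu}q(v)\big)\eta.\tag{12}$$
The scenarios through an owned node $u$ contribute at most $q(u)V_u(y)$ to $q\cdot y$. Hence, for the pair in (10),
$$\max_{q\in K_j}q\cdot\tilde y\le\sum_{v\in N_j}\big[q(v)G_{jv}(\tilde y,\tilde\eta_v)+d_{jv}\tilde\eta_v\big].$$
Taking expectations shows that the value of group $j$ is at most $\sum_{v\in N_j}[q(v)c_{jv}+d_{jv}\eta_v]$.

The coefficients of $\eta$ in (12) sum to $\epsilon_vq(v)$ over $u\in C(v)$. Applying (12) with $z=W_u(\xi)$ to the shared children therefore gives
$$\sum_{j:\,v\in N_j}\big[q(v)c_{jv}+d_{jv}\eta_v\big]\le q(v)W_v(\xi)-\sum_{u\in C_0(v)}q(u)W_u(\xi).$$
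Summed over the shared nodes, the right side telescopes to $W_o(\xi)$. Proposition 2 gives $LB^*\le R$. □

**Theorem 2:** For dynamic mean-CVaR, nonnegative costs and a partition of spread $m$,
$$\frac{z^{\mathcal S}}{2m}\le R\le LB^*\le z^{\mathcal S}.$$
For every $m\ge1$ and $0<\kappa<2m$, there is a problem with binary decisions, nonnegative costs and a partition of spread $m$ such that $z^*=z^{\mathcal S}>\kappa\,LB^*$. Its horizon and stage parameters depend on $m$ and $\kappa$.

**Proof:** Put $M=2m$, and let $\xi$ be fractional.

*Step 1: nonnegative thresholds.* Fix $j$ and $v\in N_j$, take the pair in (10), and omit the indices. Let $L=(h_v-l_v)\sum_{u\in C_j(v)}p_{vu}$. The function $G(\tilde y,\cdot)$ is $L$-Lipschitz. Since the costs are nonnegative, $G(\tilde y,\tilde\eta_+)=G(\tilde y,\tilde\eta)-L\tilde\eta_-$.

Choose $\theta\in[0,1]$ with $\theta\,\mathbb E\tilde\eta_+=\eta_+$. Then
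$$c':=\mathbb E\,G(\tilde y,\theta\tilde\eta_+)\le c-L\,\mathbb E\tilde\eta_-+L(\mathbb E\tilde\eta_+-\eta_+)=c-L\eta_-.$$
Do this for all $j$ and $v$, and let $\xi'$ have the entries $\eta_v'=(\eta_v)_+$ and $c'_{jv}$. For $z\ge0$ we also have $g_v(z,\eta_+)=g_v(z,\eta)-(h_v-l_v)\eta_-$. Since $h_v-l_v\ge\epsilon_v$, induction from the leaves gives
$$0\le W_v(\xi')\le W_v(\xi)+\big(\epsilon_v-(h_v-l_v)\big)(\eta_v)_-\le W_v(\xi).$$

*Step 2: rounding.* For group $j$, there are at most $M$ random variables $\theta\tilde\eta_+$ and $G(\tilde y,\theta\tilde\eta_+)$. They are nonnegative, and their means are the entries of $\xi'^j$. Divide each by its mean, with $0/0=0$. The sum of the quotients has expectation at most $M$, so in some realization every variable is at most $M$ times its mean.

Let $y^j\in Y_j$ be the cost vector of this realization. As $G_{jv}$ is nonincreasing in the threshold, $G_{jv}(y^j,M\eta'_v)\le Mc'_{jv}$. By (9),
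$$z^{\mathcal S}\le\varrho(y)\le W_o(M\xi')\le M\,W_o(\xi).$$
With Proposition 3, this proves the inequalities.

*Step 3: sharpness.* Call $a>0$ *attainable* if some instance has finite nonnegative sets $Y_j$, a rigid partition of spread at most $m$, a value $z^{\mathcal S}\ge a$, and a fractional point with $W_o\le1$. Two singleton groups of cost $1/2$ show that attainable numbers exist. By Step 2, their supremum $a^*$ is at most $M$.

We use the following frame.

- The root has $m$ equally likely children, and its risk measure is the maximum ($l_1=0$, $h_1=m$).
- Child $i$ is risk neutral. It has two equally likely children: a node $v_i$, and a leaf of zero cost that forms its own group.
- The children of $v_i$ are some new leaves and the roots of copies of a rigid instance. Each copy has its own groups. The new leaves of all the nodes $v_i$ together form one new group.

The resulting partition has spread $m$, and it is rigid. For a group inside a copy, rigidity is inherited from the copy. For the new group, $q(v_i)$ equals the mass of the neighboring zero-cost leaf, so the mass of the new leaves at $v_i$ is determined by the other groups.

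In this frame, $\varrho=\frac12\max_iV_{v_i}$. By (2), the thresholds at the first two stages can be chosen so that $W_o=\frac12\max_iW_{v_i}$.

Suppose $a^*<M$, and let an instance $I$ attain $a$. At $v_i$ use $l=0$ and $h=2+\delta$, with $0<\delta<1$. Its children are a copy of $I$ and leaves $\omega_i,\omega_i'$, with probabilities $1/h$, $1/h$ and $\delta/h$. The new group has $M$ cost vectors, each with one nonzero entry: either $M$ at some $\omega_i$, or $(M-a)/\delta$ at some $\omega_i'$. Whichever is chosen, (1) gives for that $i$
$$V_{v_i}\ge\min\{M,\ (M-a)+(1-\delta)a\}\ge(1-\delta)M.$$

For a fractional point, choose $\tilde y$ uniformly among the $M$ vectors and put $\tilde\eta_{v_i}=\tilde y_{\omega_i}$. Then $\eta_{v_i}=1$, the new group contributes $(M-a)/M$ at $v_i$, and the copy of $I$ contributes zero. Thus $W_{v_i}=2-a/M$.

After the costs are rescaled, $(1-\delta)M/(2-a/M)$ is attainable. Letting $\delta\to0$ and $a\to a^*$ gives $a^*(2-a^*/M)\ge M$, that is, $(M-a^*)^2\le0$. This contradiction shows that $a^*=M$.

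Applying the construction with $a$ close to $M$ gives instances of spread exactly $m$ that attain numbers close to $M$. They have $LB^*=R\le1$ by Proposition 3. □

Convolution bounds have no comparable guarantee, even in the two-stage case where they are valid.

**Example 2:** Let $T=2$, $n\ge3$, $l_1=0$ and $h_1=h=n^{3n}$. For $i=1,\dots,n$, the group $S_i$ has $n^{3i}$ scenarios of probability $1/(hn)$ each, and $Y_i$ is the set of unit vectors. One more scenario forms its own group, has zero cost and carries the remaining probability. The spread is one.

Every policy costs one with probability $1/h$, so $z^*=1$. The sets $K_i=\{q\ge0:q(S_i)=1/n\}$, with zero mass on the last scenario, give $LB^*=1$.

Consider any convolution scheme satisfying (5), and put $k_i=b_1n^{-3i}$. Then $z^i\le\min\{1,k_i\}$, and $\Phi$ gives group $i$ a weight of at most $\min\{1,1/(nk_i)\}$. The contribution of group $i$ is therefore at most $\min\{k_i,\,1/n,\,1/(nk_i)\}$. At most one $k_i$ lies in $(n^{-2},n]$, and every other group contributes at most $n^{-2}$. So the value is at most $2/n$.

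Replacing $\varrho$ by the expectation under a fixed $q\in\mathcal Q$ does not help either, since it gives $\sum_i\min_{\omega\in S_i}q_\omega\le n^{-3}$.

A loss of order $m$ also cannot be avoided by efficient methods outside the class of convex schemes.

**Proposition 4:** Fix $m\ge3$ and $1\le\kappa<m-1$. Unless P = NP, no polynomial-time algorithm returns a number in $[z^{\mathcal S}/\kappa,\,z^{\mathcal S}]$ for all three-stage mean-CVaR instances with spread at most $m$ and explicitly listed nonnegative sets $Y_j$.

**Proof:** It is NP-hard to approximate the minimum size of a vertex cover of an $m$-uniform hypergraph within any constant factor less than $m-1$ [Dinur et al., 2005]. Take such a hypergraph with $n$ vertices, none isolated, and edge set $E$.

Let the root be risk neutral, with one equally likely child per vertex. Vertex $i$ has equally likely leaves $(i,e)$ for the edges $e\ni i$. With $l_2=0$ and $h_2=|E|$, its risk measure is the maximum. For each edge, let $S_e=\{(i,e):i\in e\}$ and let $Y_e$ be the set of unit vectors. Each edge then selects one of its vertices, and $nz^{\mathcal S}$ is the minimum size of a vertex cover. □

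### 3.4 Extension to Other Dynamic Measures of Risk

Let $\phi_t:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi_t(1)=0$, and let $\tau_t\ge0$. In (1), replace the bounds on $\mu$ by
$$\mu\ge0,\qquad\sum_up_{vu}\phi_v(\mu_u)\le\tau_v.$$
This defines a nested $\phi$-divergence risk measure, as in Bayraksan et al. [2024]. We again denote its dual set by $\mathcal Q$, and Proposition 2 applies.

Let $I_v$ be the set of $\mu\in[0,1/\min_up_{vu}]$ with $\phi_v(\mu)<\infty$. The analogue of (2) is the usual dual formula (compare Ben-Tal et al. [2013]):
$$\rho_v(V)=\inf_{\eta\in\mathbb R,\ \lambda>0}\Big\{\eta+\tau_v\lambda+\sum_up_{vu}\,g_v(V_u,\eta,\lambda)\Big\},\tag{13}$$
where $g_v(z,\eta,\lambda)=\sup_{\mu\in I_v}\{\mu(z-\eta)-\lambda\phi_v(\mu)\}$. There is no duality gap, because the densities are bounded and $\phi_v$ is lower semicontinuous.

Define $G_{jv}$, $W_v$, fractional points and $R$ as before. The threshold is now the pair $(\eta_v,\lambda_v)$, and $\eta_v+\tau_v\lambda_v$ replaces $\epsilon_v\eta_v$.

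**Proposition 5:** Identity (9) and Proposition 3 hold for nested $\phi$-divergence risk measures.

**Proof:** The thresholds range over an open convex cone, and $g_v$ is finite, convex, positively homogeneous and nondecreasing in $z$. Together with (13), these are the only properties needed for (9) and for $R\le LB^*$.

For the reverse inequality, put $\Delta_u=q(v)p_{vu}\,\phi_v\big(q(u)/(q(v)p_{vu})\big)$, with $\Delta_u=0$ if $q(v)=0$. Inequality (12) becomes
$$q(u)z\le q(v)p_{vu}g_v(z,\eta,\lambda)+q(u)\eta+\Delta_u\lambda.$$
Let $d_{jv}$ be the pair consisting of $\sum_{u\in C_j(v)}q(u)$ and the supremum of $\sum_{u\in C_j(v)}\Delta_u$ over $K_j$.

By rigidity, the first component is constant on the product, and so is $(q(u),\Delta_u)$ for shared $u$. For an owned child $u$ of a shared node, $\Delta_u$ depends only on the block of its group. The blocks vary independently, so the pair $\sum_jd_{jv}+\sum_{u\in C_0(v)}(q(u),\Delta_u)$ has first component $q(v)$ and second component at most $\tau_vq(v)$. Since all thresholds $\lambda$ are positive, the averaging and telescoping steps of Proposition 3 apply. □

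Step 1 of Theorem 2 used the special form of CVaR, so we need a different rounding argument. We keep the thresholds fixed and scale down the costs.

**Theorem 3:** For any nested $\phi$-divergence risk measure, nonnegative costs and a partition of spread $m$,
$$\frac{z^{\mathcal S}}{3m}\le R\le LB^*\le z^{\mathcal S}.$$
For every $m\ge1$ and $0<\kappa<3m$, there is such an instance with binary decisions and $z^*=z^{\mathcal S}>\kappa\,LB^*$. It uses total variation balls with stage-dependent radii, and its horizon depends on $m$ and $\kappa$.

**Proof:** Put $M=3m$. Let $\xi$ be fractional, and let $(\tilde y,\tilde\eta,\tilde\lambda)$ represent $\xi^j$ as in (10). We find a realization $y^j$ of $\tilde y$ such that
$$G_{jv}(y^j/M,\eta_v,\lambda_v)\le c_{jv}\quad\text{for all }v\in N_j.\tag{14}$$
Then (9) gives $z^{\mathcal S}/M\le\varrho(y/M)\le W_o(\xi)$, and the inequalities follow from Proposition 5.

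*Step 1: centering.* Fix $v\in N_j$ and let $\Gamma(z)=g_v(z,\eta_v,\lambda_v)$. Take a subgradient $\mu_0\ge0$ of $\Gamma$ at zero, and put $\Psi(z)=\Gamma(z)-\Gamma(0)-\mu_0z$. The function $\Psi$ is convex and nonnegative with $\Psi(0)=0$, so it is nondecreasing on $[0,\infty)$.

Set $s=\tilde\lambda_v/\lambda_v$ and $\zeta=\tilde\eta_v-s\eta_v$. Then $\mathbb Es=1$, $\mathbb E\zeta=0$ and
$$g_v(z,\tilde\eta_v,\tilde\lambda_v)=s\,\Gamma\big((z-\zeta)/s\big).$$
In what follows, sums run over $u\in C_j(v)$. Put $V_u=V_u(\tilde y)\ge0$, $P=\sum_up_{vu}$ and
$$X=\sum_up_{vu}\big[\mu_0V_u+s\,\Psi\big((V_u-\zeta)/s\big)\big]\ge0.$$
The last condition in (10) now reads
$$P\,\Gamma(0)+\mathbb EX\le c_{jv}.\tag{15}$$

Let $\bar\zeta=\mathbb E\zeta_+=\mathbb E\zeta_-$. Jensen's inequality with the weights $s$ gives
$$\Psi(\bar\zeta)\le\mathbb E\big[s\,\Psi(\zeta_-/s)\big]\le\mathbb E\big[s\,\Psi((V_u-\zeta)/s)\big].$$
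The second inequality holds because $\zeta_-\le V_u-\zeta$ when $\zeta<0$, and $\Psi(\zeta_-/s)=0$ otherwise. Hence
$$P\,\Psi(\bar\zeta)\le\mathbb EX.\tag{16}$$

*Step 2: rounding.* With $0/0=0$, the nonnegative variable $B_v=s+\zeta_+/\bar\zeta+X/\mathbb EX$ has mean at most 3. Choose a realization with $\sum_{v\in N_j}B_v\le M$. At each $v\in N_j$,
$$\frac{V_u}{M}\le\frac sM\cdot\frac{(V_u-\zeta)_+}{s}+\frac{\zeta_+}{M\bar\zeta}\cdot\bar\zeta.$$
The weights $s/M$ and $\zeta_+/(M\bar\zeta)$ sum to at most one. Apply $\Psi$, and use its convexity together with $\Psi(0)=0$, $\Psi(z_+)\le\Psi(z)$ and (16). We obtain
$$\sum_up_{vu}\Big[\mu_0\frac{V_u}M+\Psi\Big(\frac{V_u}M\Big)\Big]\le\frac1M\Big(X+\frac{\zeta_+}{\bar\zeta}\,\mathbb EX\Big)\le\frac{B_v}M\,\mathbb EX\le\mathbb EX.$$
Adding $P\,\Gamma(0)$ and using (15) proves (14).

*Step 3: sharpness.* Take $\phi(\mu)=(1-\mu)_+$, which gives the total variation distance. Radius 1 gives the maximum and radius 0 gives the expectation. So the frame of Theorem 2 is available, and by (13) we can make $W_o$ arbitrarily close to $\frac12\max_iW_{v_i}$. Define attainable numbers as before, and suppose that their supremum $a$ is less than $M$.

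At $v_i$ use radius $1/2$. Half of the probability may then be moved to a child of largest value. Hence, whenever $0\le p'_u\le p_{v_iu}$ and $\sum_up'_u=1/2$,
$$2\rho_{v_i}(V)\ge\max_uV_u+2\sum_up'_uV_u.\tag{17}$$
Writing $\eta'=\eta-\lambda$, we also have
$$g_{v_i}(z,\eta,\lambda)=(z-\eta')_+-\lambda\quad\text{for }z\le\eta.\tag{18}$$

Fix a small $\delta>0$, and let an instance $I$ attain $a'\le a$. Put
$$H=\frac{3M}{M-a}+\frac1{2\delta},\qquad k_1=aH+M,\qquad k_2=M,\qquad k_3=\frac{M-a}{2\delta},$$
so that $H=1+(k_1+k_2+k_3)/M$. Let $\pi=(1-\delta-2\delta^2)/2$. The node $v_i$ has five children:

- a copy of $I$ with all costs multiplied by $H$, with probability $\delta^2$;
- a copy of $I$, with probability $\pi$;
- new leaves $\omega_i^1,\omega_i^2,\omega_i^3$, with probabilities $\delta^2,\pi,\delta$.

The new group has $M$ cost vectors, one for each pair $(i,n)$ with $n\in\{1,2,3\}$. That vector equals $k_n$ at $\omega_i^n$ and zero elsewhere. For $n=1,2,3$, inequality (17) bounds $2V_{v_i}$ from below by
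$$aH+M,\qquad a'H+2\pi M,\qquad a'H+(M-a)+(1-2\delta)a',$$
respectively. As $a'\to a$, each of these tends to at least $aH+M-O(\delta)$. Here and below, the implied constants depend only on $a$ and $M$.

For a fractional point, choose $\tilde y$ uniformly and put
$$\tilde\eta_{v_i}=1+\sum_n\tilde y_{\omega_i^n},\qquad\tilde\eta'_{v_i}=\tilde y_{\omega_i^2}.$$
Then $\tilde\lambda_{v_i}\ge1$, $\eta_{v_i}=H$ and $\eta'_{v_i}=1$. The roots of the two copies have $W\le H$ and $W\le1$, so (18) applies to every child. It gives
$$2W_{v_i}\le H+1+2\Big(\delta^2H+\frac{\delta^2k_1+\delta k_3}{M}\Big)=H+2-\frac aM+O(\delta).$$
Since $a$ is the supremum of the attainable numbers, letting $a'\to a$ yields
$$aH+M-O(\delta)\le a\Big(H+2-\frac aM+O(\delta)\Big).$$
Thus $(M-a)^2/M\le O(\delta)$, which is false for small $\delta$. Therefore $a=M$.

Attaining instances have $LB^*=R\le1$ by Proposition 5. If one attains a number greater than $3(m-1)$, the first part of the theorem shows that its spread is exactly $m$. □

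The value $R$ is the bound given by the explicit group objectives (11). For partitions of spread one it equals $LB^*$. On such partitions it is therefore at least as large as every valid $\phi$-divergence convolution bound, whether first-level or multi-level.

## 4 Conclusion

For dynamic mean-CVaR and any scenario partition, the best valid convex group subproblem bound is obtained by dividing the constraints of the dual set among the groups. It is at least as large as every valid convolution bound, and it can exceed all the convolution bounds satisfying (5) by an unbounded factor. For nonnegative costs, the worst-case ratio $z^{\mathcal S}/LB^*$ over all horizons and risk parameters is exactly $2m$. Over all nested $\phi$-divergence measures it is exactly $3m$.

These ratios measure the loss from decomposing the risk measure. They do not control $z^*-z^{\mathcal S}$, the loss from relaxing nonanticipativity between groups. Methods that price those constraints lie outside the class studied here.

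Reaching $LB^*$ generally requires repeated solution of the group subproblems, and we have not tested how many rounds are needed in practice. Another open question is how to choose a partition that balances a large $z^{\mathcal S}$ against a small spread.

## References

G. Bayraksan, F. Maggioni, D. Faccini, and M. Yang. Bounds for multistage mixed-integer distributionally robust optimization. *SIAM Journal on Optimization*, 34(1):682–717, 2024.

A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59(2):341–357, 2013.

J. R. Birge. The value of the stochastic solution in stochastic linear programs with fixed recourse. *Mathematical Programming*, 24:314–325, 1982.

C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

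R. A. Collado, D. Papp, and A. Ruszczyński. Scenario decomposition of risk-averse multistage stochastic programming problems. *Annals of Operations Research*, 200(1):147–170, 2012.

I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

A. M. Geoffrion. Primal resource-directive approaches for optimizing nonlinear decomposable systems. *Operations Research*, 18(3):375–403, 1970.

J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477, 2023.

D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40(3):655–682, 2015.

J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, 771–782, 1992.

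F. Maggioni and G. C. Pflug. Bounds and approximations for multistage stochastic programs. *SIAM Journal on Optimization*, 26(1):831–855, 2016.

F. Maggioni and A. Spinelli. A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172, 2026.

F. Maggioni, E. Allevi, and M. Bertocchi. Monotonic bounds in multistage mixed-integer stochastic programming. *Computational Management Science*, 13(3):423–457, 2016.

A. İ. Mahmutoğulları, Ö. Çavuş, and M. S. Aktürk. Bounds on risk-averse mixed-integer multi-stage stochastic programming problems with mean-CVaR. *European Journal of Operational Research*, 266(2):595–608, 2018. Statements are cited from the 2016 preprint on Optimization Online.

G. C. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 41(2):682–699, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

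R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7):1443–1471, 2002.

A. Ruszczyński and A. Shapiro. Optimization of convex risk functions. *Mathematics of Operations Research*, 31(3):433–452, 2006.

B. Sandıkçı, N. Kong, and A. J. Schaefer. A hierarchy of bounds for stochastic mixed-integer programs. *Mathematical Programming*, 138:253–272, 2013.
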